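\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Eb}{{\mathbf{E}}}
\newcommand{\Pb}{{\mathbb{P}}}
\newcommand{\Ac}{{\mathcal{A}}}
\newcommand{\Ec}{{\mathcal{E}}}
\newcommand{\ind}{{\mathbf{1}}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]

\begin{document}
\title{The Order and the Shape of the Nonuniform Error in the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that normalized sums of independent, identically distributed, non-normal random variables converge to the normal law. We prove that the largest error of the normal approximation on any fixed interval has the same order as the largest error on the whole line. No moment or smoothness condition is needed, and there is no remainder term. The order of the error with any power weight is determined by the error on the interval and the tails of one summand.

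We also find the shape of the error. After an explicit smooth term is subtracted, it lies between two multiples of the normal density and reaches both in every interval, up to terms of smaller order than the error itself. The results on the order extend to small independent summands with different distributions whose sum is close to normal. The remainder is then an arbitrary power of the size of the largest summand.
\end{abstract}

\section{Introduction} \label{intro}
The accuracy of the central limit theorem is usually measured over the whole line, whereas the theorem is usually applied in a narrow range of points, often far from the origin. This paper asks how the error at one place is related to the error at another.

Let $\xi,\xi_1,\xi_2,\ldots$ be independent and identically distributed, with
\begin{equation} \label{eq:std}
 \Eb \xi=0, \qquad \Eb \xi^2=1 .
\end{equation}
Write $F_n$ for the distribution function of $n^{-1/2}\sum_{j\le n}\xi_j$. Let $Z$ be a standard normal variable with distribution function $\Phi$ and density $\varphi$, and put $\Delta_n=\sup|F_n-\Phi|$. If $\rho=\Eb|\xi|^3<\infty$, then $\Delta_n\le A\rho/\sqrt n$ by the Berry--Esseen theorem \cite{Ber41,Ess45}, and Nagaev \cite{Nag65} proved that
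\begin{equation} \label{eq:nagaev}
 |F_n(x)-\Phi(x)|\le \frac{C}{1+|x|^3}\cdot\frac{\rho}{\sqrt n}.
\end{equation}
One may take $A=0.4690$ and $C=17.36$ \cite{She13}, while $C>1.0135$ is necessary \cite{Pin13}. Nikulin \cite{Nik10}, whose paper is our starting point, bounded
\begin{equation} \label{eq:nikulin}
 \sup_{|x|\ge t}|x|^3|F_n(x)-\Phi(x)|
\end{equation}
by $C(t)\rho/\sqrt n$, where $C(t)$ decreases to $1+e$.

These inequalities describe the worst distribution. For a given distribution the error may be much smaller than $\rho/\sqrt n$, and it may depend on the arithmetic of the support. For instance, if $\xi$ is a multiple of $\pm1\pm\alpha$ with independent signs and $\alpha$ irrational, then $\Delta_n=o(n^{-1/2})$ at a rate governed by rational approximations to $\alpha$ \cite{Bob17}. Two questions arise for an individual distribution. How does (\ref{eq:nikulin}) really behave? Can the approximation be of a better order on some interval than on the whole line?

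The closest answers known to us come from Hall's leading term approach \cite{Hal82}, which builds on work of Osipov and Rozovskii. Under (\ref{eq:std}) it gives the exact order of $\Delta_n+n^{-1/2}$. See \cite{Hal83b} for two-sided nonuniform bounds, \cite{HeyNak84} for $L_p$ metrics, and \cite{HalBar84} for a lower bound with non-identical summands. Hall \cite{Hal83} showed that the points $\pm1.645$ determine the uniform rate up to terms of order $n^{-1/2}$, and that the points $\pm2.326$ do not. The term $n^{-1/2}$ absorbs all arithmetic oscillation, so such statements say nothing about the example above. The oscillation is understood in special cases. It is negligible under Cram\'er's condition, Esseen \cite{Ess45} described it for lattice laws with a third moment, and Dolgopyat and Fernando \cite{DolFer23} studied it for randomly chosen laws with finitely many atoms. In general, a uniform bound $\Delta_n$ can be turned into a bound with weight $1+x^2$ at the cost of a factor $\log(1/\Delta_n)$ \cite{Ess45}.

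We answer both questions for every non-normal law attracted to the normal law, without the term $n^{-1/2}$ and without the logarithm.

\section{Main Results} \label{sec:main}
Let $X_1,\ldots,X_n$ be independent, let $a\in\mathbb{R}$, and let $F$ be the distribution function of $S=\sum_jX_j-a$. An \emph{interval} always means a compact interval of positive length. For an interval $I$ and $p\ge0$ put
\[
 \Delta=\sup_{\mathbb{R}}|F-\Phi|,\qquad \Delta_I=\sup_I|F-\Phi|,\qquad
 \Delta^{(p)}=\sup_x\,(1+|x|)^p|F(x)-\Phi(x)|,
\]
\[
 \sigma^2=\max_j\Eb\min(X_j^2,1),\qquad \tau(y)=\sum_j\Pb(|X_j|>y),\qquad
 M_p=\sup_{y\ge1}y^p\tau(y).
\]
The first two theorems use the following hypothesis, which does not require (\ref{eq:std}).
\begin{quote}
\textbf{(H)} $X_j=\xi_j/B_n$ and $a=a_n$, where $\xi,\xi_1,\xi_2,\ldots$ are independent with a fixed common law that is not normal, $B_n>0$, and $\Delta\to0$ as $n\to\infty$.
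\end{quote}
Under (H) we add the index $n$ to the notation. The relation $u_n\asymp v_n$ means that $C^{-1}v_n\le u_n\le Cv_n$ for all large $n$, with $C$ independent of $n$.

\begin{thm} \label{th:order} (\texttt{Order})
Under (H), for every interval $I$ and every $p\ge0$,
\begin{equation} \label{eq:order}
 \Delta_n\asymp\Delta_{I,n},\qquad \Delta^{(p)}_n\asymp\Delta_{I,n}+M_{p,n}.
\end{equation}
If in addition (\ref{eq:std}) holds, $B_n=\sqrt n$ and $a_n=0$, then $\Delta_n^{(2)}\asymp\Delta_{I,n}$.
\end{thm}

To describe the shape of the error we use a variant of Hall's leading term:
\[
 \Lambda_n(x)=n\,\Eb\left[\Phi\Big(x-\frac{\xi}{B_n}+\frac{a_n}{n}\Big)-\Phi\Big(x-\frac{Z}{\sqrt n}\Big)\right].
\]

\begin{thm} \label{th:shape} (\texttt{Shape})
Under (H) there are numbers $A_n^+,A_n^-\ge0$ of order $O(\Delta_n)$ such that, for every interval $I$,
\begin{equation} \label{eq:attain}
 \sup_{x\in I}\ \pm\frac{F_n(x)-\Phi(x)-\Lambda_n(x)}{\varphi(x)}=A_n^{\pm}+o(\Delta_n).
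\end{equation}
If $p\ge0$ and $\sup_{y>0}y^p\,\Pb(|\xi|>y)<\infty$, then, uniformly in $x\in\mathbb{R}$,
\begin{equation} \label{eq:envelope}
 \pm\big(F_n(x)-\Phi(x)-\Lambda_n(x)\big)\le A_n^\pm\varphi(x)+\frac{o(\Delta_n^{(p)})}{(1+|x|)^p},
\end{equation}
and for every fixed $t>0$
\begin{equation} \label{eq:exact}
 \sup_{|x|\ge t}|x|^p|F_n(x)-\Phi(x)|\sim\sup_{|x|\ge t}|x|^pH_n(x),
\end{equation}
where $H_n=\max\{A_n^+\varphi+\Lambda_n,\ A_n^-\varphi-\Lambda_n\}$.
\end{thm}

Thus the arithmetic of the distribution enters (\ref{eq:nikulin}) through two numbers only, and they can be read off any interval. For a standardized lattice law with span $h$ and a third moment, Esseen's expansion gives $A_n^\pm\sim h/(2\sqrt n)$.

Theorem~\ref{th:order} is a consequence of two inequalities for arbitrary independent summands.

\begin{thm} \label{th:general}
For every interval $I$ and integer $N\ge2$ there is $\delta=\delta(I,N)>0$ with the following property. If $\Delta+\sigma\le\delta$, then
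\begin{equation} \label{eq:gen1}
 \Delta+\tau(1)\le C(I,N)\,(\Delta_I+\sigma^N),
\end{equation}
and for every $p\ge0$, with $C=C(I,N,p)$,
\begin{equation} \label{eq:gen2}
 \Delta^{(p)}\le C(\Delta_I+M_p+\sigma^N),\qquad
 \Delta_I+M_p\le C(\Delta^{(p)}+\sigma^N).
\end{equation}
\end{thm}

\begin{thm} \label{th:moment}
Let $\Eb X_j=0$, $\sum_j\Eb X_j^2=1$ and $a=0$. For all integers $N\ge2$ and all $p>2$,
\begin{equation} \label{eq:moment}
 \Delta^{(2)}\le C(N)\,(\Delta+\sigma^N),\qquad
 \Delta^{(p)}\le C(p)\Big(\Delta+\sum_j\Eb|X_j|^p\Big).
\end{equation}
\end{thm}

For $p=3$, Theorem~\ref{th:moment} and the Berry--Esseen theorem give back (\ref{eq:nagaev}).

The idea of the proof is as follows. The operator $d/dx+x$, which up to sign is the adjoint of Stein's operator, annihilates $\varphi$. Its $k$th power annihilates $\varphi$ times any polynomial of degree less than $k$, and a polynomial is controlled by its values on one interval. The error $F-\Phi$ oscillates and cannot be differentiated. We therefore replace $d/dx$ by a difference operator whose steps are differences between values of the summands. Such steps do not see the oscillation. The work then splits into two parts:
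\renewcommand{\theenumi}{A\arabic{enumi}}
\renewcommand{\labelenumi}{\theenumi)}
\begin{enumerate}
\item \texttt{center}: a high power of the new operator nearly annihilates the error of the truncated sum (Lemma~\ref{lm:annih}), and the associated jump process carries the error from any point into $I$ (Lemma~\ref{lm:center});
\item \texttt{tail}: large summands are detected inside $I$ (Lemma~\ref{lm:large}), and their effect at distant points is measured by $M_p$ (Lemma~\ref{lm:tail}).
\end{enumerate}

\begin{remark} \label{rm:nec}
The term $\sigma^N$ in (\ref{eq:gen1}) cannot be omitted. Fix a large $n$, start with $N(0,1/n)$ summands, and add to the density of $X_1$ a sufficiently small multiple of $w'(x-y)$, where $w$ is a smooth bump. Then $\Delta_I/\Delta\to0$ as $y\to\infty$.
\end{remark}

\section{Proofs} \label{sec:proofs}
Fix $I$ and $N$, and put
\[
 \varepsilon=\Delta+\sigma,\qquad b=\varepsilon^{1/12},\qquad k=36N,\qquad \eta=b^{k/3}=\varepsilon^N .
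\]
Note that $\varepsilon>0$. We assume that $\varepsilon$ is small enough in terms of $I$ and $N$. The positive constants $c,C$, and those in $O(\cdot)$, may depend on $I$, $N$, $p$ and the order of a derivative. Until Section~\ref{sec:iid} they depend on nothing else. We write $\|G\|=\sup|G|$ and $\widehat G(t)=\int e^{itx}G(x)\,dx$. A tilde denotes symmetrization: $\widetilde X=X-X'$, where $X'$ is an independent copy of $X$.

Let $\alpha_j=\Pb(|X_j|>b)$. Let $W_1,\ldots,W_n$ be independent, where $W_j$ has the law of $X_j$ given $|X_j|\le b$. Put
\[
 m_j=\Eb W_j,\quad v_j=\Var W_j,\quad u_j(t)=\Eb e^{it(W_j-m_j)},\quad
 m=\sum_jm_j-a,\quad v=\sum_jv_j .
\]
Since $|W_j-m_j|\le2b$, for complex $t$ with $|t|\le c/b$ we have
\begin{equation} \label{eq:logu}
 \log u_j(t)=-v_jt^2/2+O(bv_j|t|^3).
\end{equation}

\begin{lemma} \label{lm:trunc} (\texttt{Truncation})
We have $\tau(b)\le b$ and $|m|+|v-1|\le Cb$.
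\end{lemma}
\textit{Proof:} Integration by parts over $[-\Delta^{-1/2},\Delta^{-1/2}]$, with a trivial estimate outside, gives
\begin{equation} \label{eq:cf}
 |\Eb e^{itS}-e^{-t^2/2}|\le C(1+|t|)\sqrt\Delta .
\end{equation}
For $|t|\le2$ we have $1-|\Eb e^{itX_j}|^2=\Eb(1-\cos t\widetilde X_j)\le8\sigma^2$. Taking logarithms of moduli in (\ref{eq:cf}), we get
\[
 \sum_j\Eb(1-\cos t\widetilde X_j)=t^2+O(\sqrt\varepsilon),\qquad |t|\le 2.
\]
Apply the identity $4(1-\cos y)-(1-\cos2y)=2(1-\cos y)^2$ and integrate over $0\le t\le1$. This yields $\sum_j\Eb\min(\widetilde X_j^4,1)\le C\sqrt\varepsilon$. Since $\Pb(|X_j|>b/2)\le4\sigma^2/b^2\le1/2$,
\[
 \tau(b)\le2\sum_j\Pb(|\widetilde X_j|>b/2)\le C\sqrt\varepsilon\,b^{-4}=Cb^2\le b .
\]
Consequently the characteristic function of $\sum_jW_j-a$ equals $e^{-t^2/2}(1+O(b))$ on $[0,1]$. Comparing its continuous logarithm with (\ref{eq:logu}), we find $|m|+|v-1|\le Cb(1+v)$, and the claim follows. $\blacksquare$

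\medskip
Define
\[
 \lambda_{j,l}=\Eb\big[\min(|X_j|,1)^l;\ |X_j|>b\big],\qquad
 \lambda=\sum_j\lambda_{j,k},\qquad \theta=\lambda+\eta .
\]
Then $\tau(1)\le\lambda\le\theta\le1$. The next lemma is a local, high-order relative of the reverse Berry--Esseen inequality of \cite{HalBar84}.

\begin{lemma} \label{lm:large} (\texttt{Large summands})
We have $\theta\le C(\Delta_I+\eta)$.
\end{lemma}
\textit{Proof:} Let $w\ge0$ be a smooth nonzero function supported in the left half of $I$, and let $d=|I|/(2k)$. Define a bounded function $g$ by $\Eb g(Z)=0$ and
\[
 g'(x)=e^{x^2/2}\sum_{l=0}^{k-1}(-1)^{k-1-l}\binom{k-1}{l}w(x-ld).
\]
As $g'$ is supported in $I$,
\begin{equation} \label{eq:test}
 |\Eb g(S)|=\Big|\int g'(x)(F(x)-\Phi(x))\,dx\Big|\le C\Delta_I .
\end{equation}
The function $G(y)=\Eb g(Z+y)$ satisfies $G(0)=0$ and
\[
 G'(y)=\varphi(y)\,(e^{dy}-1)^{k-1}\int w(x)e^{xy}dx .
\]
Since $k$ is even, it follows that
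\begin{equation} \label{eq:G}
 G(y)\ge c\min(|y|,1)^k,\qquad |G^{(l)}(y)|\le C\min(|y|,1)^{k-l}\quad(l<k).
\end{equation}

Let $J$ be a set of at most $k$ indices, and let $W=\sum_{j\notin J}W_j-a$. This sum has mean $O(b)$ and variance $1+O(b)$. By (\ref{eq:logu}), the entire function
\[
 e^{t^2/2}\,\Eb e^{itW}=\sum_{l\ge0}e_l(it)^l
\]
is bounded by $C$ on the disc $|t|\le2b^{-1/3}$. Thus $e_0=1$, $|e_l|\le C2^{-l}b^{l/3}$, and
\[
 \Big|\Eb e^{itW}-e^{-t^2/2}\sum_{l<k}e_l(it)^l\Big|\le C\eta|t|^k\qquad(t\in\mathbb{R}).
\]
(For $|t|\ge b^{-1/3}$ each term on the left obeys this bound separately.) Since $\widehat{g'}$ decays rapidly, Parseval's identity gives, uniformly in $y$,
\[
 \Eb g(W+y)=\sum_{l<k}e_lG^{(l)}(y)+O(\eta)\ge c\min(|y|,1)^k-C\eta .
\]
The last step uses (\ref{eq:G}) and Young's inequality.

Now condition on $J=\{j:|X_j|>b\}$ and on the summands with indices in $J$, and take their sum as $y$. The event $|J|>k$ has probability at most $\tau(b)^k\le\eta$. Keeping the positive term only when $|J|=1$, we obtain $\Eb g(S)\ge c(1-b)\lambda-C\eta$. Comparison with (\ref{eq:test}) completes the proof. $\blacksquare$

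\subsection{Center approximation} \label{sec:center}
Let $X_j^\circ=X_j\ind\{|X_j|\le1\}$ and $S^\circ=\sum_jX_j^\circ-a$. Denote by $F^\circ$ and $f^\circ$ the distribution function and the characteristic function of $S^\circ$, and put $D=F^\circ-\Phi$. Clearly $\|F-F^\circ\|\le\tau(1)\le\theta$. Fix a smooth even probability density $K$ supported in $[-1,1]$, and let $D_\eta(x)=\int D(x-\eta y)K(y)\,dy$. This is a Schwartz function, and
\[
 \widehat{D_\eta}(t)=\frac{f^\circ(t)-e^{-t^2/2}}{-it}\,\widehat K(\eta t).
\]

Our main tool is the operator
\[
 \Ac G(x)=xG(x)+\int\big(G(x+y)-G(x)\big)\,\kappa(dy),
\]
where
\[
 \kappa(dy)=y\,\ind\{y>0\}\sum_j\Pb(\widetilde W_j\in dy).
\]
The measure $\kappa$ is finite, it is carried by $(0,2b]$, and $\int y\,\kappa(dy)=v$. Put
\[
 \psi_j(t)=\tfrac12\Eb(1-\cos t\widetilde W_j)=\tfrac12(1-|u_j(t)|^2),\qquad \psi=\sum_j\psi_j,
\]
\[
 \chi_j(t)=\Eb(W_j-m_j)(1-\cos t\widetilde W_j),\qquad
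 r(t)=\tfrac12\sum_j\Eb|\widetilde W_j|(1-\cos t\widetilde W_j).
\]
With $\partial=d/dt$, direct computation gives
\begin{gather}
 u_j'\overline{u_j}=-\psi_j'-i\chi_j, \label{eq:uu}\\
 \widehat{\Ac G}=-i(\partial+\psi'-ir)\widehat G=-ie^{-\psi}(\partial-ir)\big(e^{\psi}\widehat G\big). \label{eq:symbol}
\end{gather}

We have $\psi(t)\le t^2$ for all real $t$, and $\psi(t)\ge ct^2$ for $|t|\le1/b$. We also claim that
\begin{equation} \label{eq:integral}
 \int e^{-\psi(t)/2}\omega(t)\,dt\le C,\qquad\text{where }\ \omega(t)=\frac{1}{(1+|t|)(1+\eta|t|)^2}.
\end{equation}
The argument is standard in the theory of concentration functions. The function $e^{-\psi/2}$ is a characteristic function, and $(1-b|t|)_+$ has a nonnegative Fourier transform. Hence for every $t_0$
\[
 \int e^{-\psi(t)/2}(1-b|t-t_0|)_+\,dt\le\int e^{-\psi(t)/2}(1-b|t|)_+\,dt\le C .
\]
So $e^{-\psi/2}$ has integral at most $C$ over every interval of length $1/b$. Summing over such intervals, we bound the integral in (\ref{eq:integral}) by $C(1+b\log(1/\eta))\le C$.

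\begin{lemma} \label{lm:annih} (\texttt{Annihilation})
For every $p\ge0$ and all $x$,
\[
 |\Ac^kD_\eta(x)|\le C\theta(1+|x|)^{-p}.
\]
\end{lemma}
\textit{Proof:} We first show that $q=e^\psi f^\circ$ varies slowly. Let $U$ be any random variable with $|U|\le1$, possibly dependent on $\widetilde W_j$. Then
\begin{equation} \label{eq:cos}
 b\,\big|\partial^l\,\Eb\, U(1-\cos t\widetilde W_j)\big|\le Cb^{(l+1)/3}(\psi_j+v_j),\qquad l\ge0 .
\end{equation}
For $l=0$ this is clear. For $l=1$ use $|y\sin ty|\le y^2/2+1-\cos ty$. For $l\ge2$ the left side is at most $Cb^{l-1}v_j$. In particular,
\begin{equation} \label{eq:r}
 |r^{(l)}|\le Cb^{(l+1)/3}(1+\psi).
\end{equation}
The same estimates give $|\psi^{(l)}|\le C(1+\psi)$.

By (\ref{eq:uu}) and $1=2\psi_j+u_j\overline{u_j}$,
\[
 (e^{\psi_j}u_j)'=e^{\psi_j}\big(2\psi_ju_j'-iu_j\chi_j\big).
\]
The $l$th derivatives of $u_j$ and of $e^{\psi_j}$ are $O(b^l)$. Hence (\ref{eq:cos}) and the Leibniz rule give
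\[
 |(e^{\psi_j}u_j)^{(l)}|\le Cb^{l/3}(\psi_j+v_j),\qquad l\ge1 .
\]
Also $|e^{\psi_j}u_j|\le1$, because $ye^{(1-y^2)/2}\le1$ on $[0,1]$. Now $q=e^{itm}\prod_jq_j$, where
\[
 q_j=(1-\alpha_j)e^{\psi_j}u_j+e^{\psi_j}\,\Eb\big[e^{it(X_j^\circ-m_j)};\ |X_j|>b\big].
\]
On the event $|X_j|>b$, both $b$ and $|X_j^\circ-m_j|$ are at most $2\min(|X_j|,1)$. Therefore
\begin{equation} \label{eq:qj}
 |q_j|\le1+\alpha_j,\qquad |q_j^{(l)}|\le C\big(b^{l/3}(\psi_j+v_j)+\lambda_{j,l}\big)\quad(l\ge1).
\end{equation}
Put $\theta_l=\theta^{\min(l,k)/k}$. Then $b^{l/3}\le\theta_l$ and $\theta_l\theta_s\le\theta_{l+s}$. H\"older's inequality and $\tau(b)\le1$ give $\sum_j\lambda_{j,l}\le\theta_l$. So $\sum_j|q_j^{(l)}|\le C\theta_l(1+\psi)$ for $l\ge1$. Since $\prod_j(1+\alpha_j)\le e$ and $|m|\le Cb$, the Leibniz rule yields
\begin{equation} \label{eq:q}
 |q^{(l)}|\le C\theta_l(1+\psi)^l,\qquad l\ge0 .
\end{equation}

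Say that a function $H$ has \emph{order} $s$ on a set if, for every $l\ge0$,
\[
 |H^{(l)}|\le C\theta_{l+s}(1+\psi)^C\omega
\]
on that set. By (\ref{eq:r}), the operator $\partial-ir$ raises the order by one. We apply it $k$ times to
\[
 e^\psi\widehat{D_\eta}=\frac{q-q_*}{-it}\,\widehat K(\eta t),\qquad q_*=e^{\psi-t^2/2}.
\]
The $l$th derivative of $\widehat K(\eta t)$ is $O(\eta^l(1+\eta|t|)^{-2})$.

Let $|t|\le b^{-1/3}$. The entire function $q_*$ is bounded on the disc of radius $2b^{-1/3}$, since $\psi-t^2/2=O(b|t|^2+b^2|t|^4)$ there. Thus $|q_*^{(l)}(t)|\le Cb^{l/3}$. Moreover,
\[
 \frac{q(t)-q_*(t)}{t}=\int_0^1(q'-q_*')(st)\,ds,
\]
and $ct^2\le\psi\le t^2$ in this range. By (\ref{eq:q}), $e^\psi\widehat{D_\eta}$ has order $0$ here.

Let $|t|\ge b^{-1/3}$. Each differentiation of $1/t$ gains a factor $O(b^{1/3})$, so $q\widehat K(\eta t)/t$ has order $0$. The Gaussian part of $\widehat{D_\eta}$ is treated directly. The functions $\psi'$, $r$ and their derivatives are $O(1+t^2)$, so each derivative of $(\partial+\psi'-ir)^k[e^{-t^2/2}\widehat K(\eta t)/t]$ is $O(\eta e^{-t^2/4})$ in this range.

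Combining the two ranges with (\ref{eq:symbol}), we obtain
\[
 \big|\partial^l\,\widehat{\Ac^kD_\eta}\big|\le C\theta\big(e^{-\psi/2}\omega+e^{-t^2/4}\big),\qquad l\ge0 .
\]
The lemma follows from (\ref{eq:integral}) by Fourier inversion. $\blacksquare$

\medskip
Let $(T_h)_{h\ge0}$ be the compound Poisson process with jump measure $\kappa$. It is nondecreasing, and
\begin{equation} \label{eq:T}
 \Eb T_h=vh,\qquad \Var T_h\le2bvh,\qquad \Eb e^{sT_h}\le\exp(vhse^{2bs})\quad(s\ge0).
\end{equation}
For a Schwartz function $G$ define
\[
 P_hG(x)=\Eb\Big[\exp\Big(\int_0^h(x+T_s)\,ds\Big)G(x+T_h)\Big].
\]
Conditioning on the path up to time $h$ gives the Feynman--Kac identity
\begin{equation} \label{eq:FK}
 \frac{d}{dh}P_hG(x)=P_h\Ac G(x).
\end{equation}
Differentiation is justified by (\ref{eq:T}) and the finiteness of $\kappa$. Since $\Ac G$ is again a Schwartz function, (\ref{eq:FK}) can be iterated.

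\begin{lemma} \label{lm:center} (\texttt{Center approximation})
Let $\Ec=\Delta_I+\sigma^N$. Then $\Delta+\theta\le C\Ec$, and for every $p\ge0$ and all $x$
\begin{equation} \label{eq:center}
 |F^\circ(x)-\Phi(x)|\le C\Ec(1+|x|)^{-p}.
\end{equation}
\end{lemma}
\textit{Proof:} Let $J\subset[0,h_0]$ be an interval. Interpolate $h\mapsto P_hD_\eta(x)$ at $k$ equally spaced points of $J$. Lagrange's formula at $h=0$ and (\ref{eq:FK}) give
\begin{equation} \label{eq:interp}
 |D_\eta(x)|\le C'\Big(\sup_{h\in J}|P_hD_\eta(x)|+\sup_{h\le h_0}|P_h\Ac^kD_\eta(x)|\Big),
\end{equation}
where $C'$ depends only on $k$, $h_0$ and a lower bound for $|J|$.

First let $x\le0$, $J=[1,2]$ and $h_0=2$. The exponential weight in $P_h$ is at most $e^{-h|x|+2T_2}$, and $1+|x|\le(1+|x+T_h|)(1+T_2)$. By (\ref{eq:T}) and Lemma~\ref{lm:annih},
\begin{equation} \label{eq:far}
 |D_\eta(x)|\le C_0e^{-|x|}\|D_\eta\|+C\theta(1+|x|)^{-p},
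\end{equation}
where $C_0$ depends only on $k$. Changing the signs of all $X_j$ and of $a$ replaces $D_\eta(x)$ by $-D_\eta(-x)$. So (\ref{eq:far}) holds for all $x$.

Write $I=[x_0-3d,x_0+3d]$, and fix $x_1\ge|x_0|$ with $C_0e^{-x_1}\le1/2$. For $-x_1\le x\le x_0$ take
\[
 J=\{h:\ x_0\le x+vh\le x_0+d\},\qquad h_0=2(2x_1+d).
\]
For $h\in J$, Chebyshev's inequality shows that $|x+T_h-x_0|\le2d$ outside an event of probability $O(b)$. On $[x_0-2d,x_0+2d]$ we have $|D_\eta|\le\Delta_I+\theta$. The exponential weight has a bounded second moment. Hence (\ref{eq:interp}) and the Cauchy--Schwarz inequality give
\begin{equation} \label{eq:near}
 |D_\eta(x)|\le C\big(\Delta_I+\theta+\sqrt b\,\|D_\eta\|\big).
\end{equation}
By the same change of signs, this holds for all $|x|\le x_1$.

For small $b$, (\ref{eq:near}) and (\ref{eq:far}) with $p=0$ imply $\|D_\eta\|\le\frac12\|D_\eta\|+C(\Delta_I+\theta)$. Substituting the resulting bound into (\ref{eq:far}), we get
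\[
 |D_\eta(x)|\le C(\Delta_I+\theta)(1+|x|)^{-p}.
\]
Since $F^\circ$ is monotone,
\begin{equation} \label{eq:unsmooth}
 D_\eta(x-\eta)-\frac{C\eta}{(1+|x|)^p}\le D(x)\le D_\eta(x+\eta)+\frac{C\eta}{(1+|x|)^p}.
\end{equation}
So $D$ satisfies the same bound as $D_\eta$. Finally, Lemma~\ref{lm:large} gives
\[
 \Delta+\theta\le\|D\|+2\theta\le C(\Delta_I+\eta)\le C(\Delta_I+\sigma^N+\Delta^N).
\]
The last term is absorbed into the left side, because $N\ge2$ and $\Delta$ is small. None of the smallness requirements depends on $p$. $\blacksquare$

\subsection{Tail approximation} \label{sec:tail}
Let $L$ be the number of indices with $|X_j|>1$, and let $V=\sum_j|X_j-X_j^\circ|$.

\begin{lemma} \label{lm:tail} (\texttt{Tail approximation})
For $l\ge1$ and $y\ge0$,
\begin{align}
 \Pb(L=l,\ |S^\circ|\ge y)&\le C\,\frac{l^p\,\tau(1)^l}{l!}\,(1+y)^{-p}, \label{eq:tail1}\\
 \Pb(L=l,\ |S^\circ|+V\ge y)&\le CM_p\,\frac{l^p\,\tau(1)^{l-1}}{(l-1)!}\,(1+y)^{-p}, \label{eq:tail2}
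\end{align}
where $C$ does not depend on $l$.
\end{lemma}
\textit{Proof:} Fix a set $J$ of $l$ indices. On the event that $|X_j|>1$ for all $j\in J$, the sum $S^\circ$ coincides with $S^\circ-\sum_{j\in J}X_j^\circ$. The latter variable is independent of that event, and its modulus is at most $|S^\circ|+l$. By (\ref{eq:center}), $\Eb(1+|S^\circ|+l)^p\le Cl^p$. Markov's inequality and summation over $J$ give (\ref{eq:tail1}).

If $L=l$ and $V\ge y/2$, then one summand exceeds $\max(1,y/(4l))$ in modulus, and $l-1$ others exceed $1$. This has probability at most
\[
 \tau\big(\max(1,y/(4l))\big)\,\frac{\tau(1)^{l-1}}{(l-1)!}.
\]
Together with (\ref{eq:tail1}) and $\tau(1)\le M_p$, this proves (\ref{eq:tail2}). $\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{th:general}:} Inequality (\ref{eq:gen1}) is contained in Lemma~\ref{lm:center}. If exactly one of $S\le x$ and $S^\circ\le x$ holds, then $L\ge1$ and $|S^\circ|+V\ge|x|$. Summing (\ref{eq:tail2}) over $l$ gives
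\[
 |F(x)-F^\circ(x)|\le CM_p(1+|x|)^{-p}.
\]
With (\ref{eq:center}), this proves the first inequality in (\ref{eq:gen2}).

For the second, let $x\ge4$. If $|X_j|>2x$, all other summands are at most $1$ in modulus, and $|S^\circ-X_j^\circ|\le4$, then $|S|>x$. Hence
\[
 \Pb(L=1,\ |S|>x)\ge\tau(2x)\big(1-\tau(1)-\Pb(|S^\circ|>3)\big)\ge\tfrac12\tau(2x).
\]
Since $S=S^\circ$ when $L=0$, we conclude from (\ref{eq:center}) and (\ref{eq:tail1}) that
\[
 \tfrac12\tau(2x)\le\Pb(|S|>x)-\Pb(|S^\circ|>x)+\Pb(L\ge1,\ |S^\circ|>x)\le C(\Delta^{(p)}+\Ec)x^{-p}.
\]
For $1\le y\le8$ we have $\tau(y)\le\tau(1)\le C\Ec$. Thus $M_p\le C(\Delta^{(p)}+\Ec)$, and it remains to note that $\Delta_I\le\Delta^{(p)}$. $\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{th:moment}:} Take $I=[0,1]$. For the second inequality take $N=\lceil p\rceil$, so that $\sigma^N\le\sigma^p\le\sum_j\Eb|X_j|^p$.

If $\Delta+\sigma>\delta$, both right sides in (\ref{eq:moment}) are bounded below by a positive constant. The claims then follow from Markov's inequality, together with $\Eb S^2=1$ and Rosenthal's inequality $\Eb|S|^p\le C(p)(1+\sum_j\Eb|X_j|^p)$.

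Let $\Delta+\sigma\le\delta$. The second claim follows from (\ref{eq:gen2}) and $M_p\le\sum_j\Eb|X_j|^p$. By (\ref{eq:center}) with $p=3$, the first two moments of $S^\circ$ differ from those of $Z$ by $O(\Ec)$. Therefore
\[
 M_2\le\sum_j\Eb[X_j^2;\ |X_j|>1]=1-\sum_j\Eb(X_j^\circ)^2\le1-\Var S^\circ\le C\Ec,
\]
and the first claim also follows from (\ref{eq:gen2}). $\blacksquare$

\subsection{Identically distributed summands} \label{sec:iid}
From now on (H) holds and $n\to\infty$. Constants may also depend on the law of $\xi$ and on the norming sequences. We usually omit the index $n$.

\begin{lemma} \label{lm:poly}
We have $\sigma^2=O(1/n)$, and there is $s$ such that $\Delta\ge n^{-s}$ for all large $n$.
\end{lemma}
\textit{Proof:} Let $\beta(t)=\Eb\cos t\widetilde\xi$. Since $\beta(t/B_n)^n\to e^{-t^2}$ locally uniformly, $n(1-\beta(t/B_n))$ is bounded on $[0,1]$. Integration gives $n\,\Eb\min(\widetilde\xi^{\,2}/B_n^2,1)\le C$. The law of $\xi$ is not degenerate, so $B_n\to\infty$ and $B_n^2\ge cn$. The symmetrization inequality $\Pb(|\xi-\operatorname{med}\xi|>y)\le2\Pb(|\widetilde\xi|>y)$ now gives $\sigma^2=O(1/n)$.

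Suppose that the second claim fails. Then $\Delta$ decays faster than every power of $n$ along a subsequence. By (\ref{eq:cf}), so does $\beta(l/B_n)-e^{-l^2/n}$ for each fixed integer $l$. For every positive integer $s$,
\[
 \Eb\Big(2\sqrt n\,\sin\frac{\widetilde\xi}{2B_n}\Big)^{2s}
 =n^s\sum_{|l|\le s}(-1)^l\binom{2s}{s+l}\beta(l/B_n).
\]
Along the subsequence, this differs by $o(1)$ from the same expression with $\sqrt{2/n}\,Z$ in place of $\widetilde\xi/B_n$. So it tends to $\Eb(\sqrt2Z)^{2s}$. Odd moments vanish by symmetry. By the method of moments, $2\sqrt n\sin(\widetilde\xi/(2B_n))$ converges in law to $\sqrt2Z$. Since $B_n\to\infty$, so does $\sqrt n\,\widetilde\xi/B_n$. Hence $\widetilde\xi$ is normal. By Cram\'er's decomposition theorem $\xi$ is normal, contrary to (H). $\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{th:order}:} By Lemma~\ref{lm:poly} we can fix $N\ge2$ with $\sigma^N=o(\Delta)$. Then (\ref{eq:gen1}) gives $\Delta\le C\Delta_I$ for large $n$. The other assertions follow from (\ref{eq:gen2}) and (\ref{eq:moment}). $\blacksquare$

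\medskip
We keep this $N$, and use the preceding lemmas with the interval $[0,1]$. Then
\[
 \eta=o(\Delta),\qquad \theta+\Ec\le C\Delta,\qquad 1/n\le2b^2 .
\]
The last inequality holds because $1/2\le v\le nb^2$. Put $Y=X_1-a/n$ and $Y^\circ=X_1^\circ-a/n$, and note that $a/n=m_1-m/n=O(b)$. Let $f$ be the characteristic function of $Y^\circ$. Then $f^\circ=f^n$, and by (\ref{eq:qj})
\begin{equation} \label{eq:f}
 |f|\le(1+b/n)\,e^{-\psi/n}.
\end{equation}
Define
\[
 \Lambda^\circ(x)=n\,\Eb\big[\Phi(x-Y^\circ)-\Phi(x-Z/\sqrt n)\big].
\]
Fix a smooth even function $\zeta$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. The oscillating part of the error is the real Schwartz function $R$ given by
\[
 \widehat R=\varrho f^n,\qquad \varrho(t)=\big(1-\zeta(t\sqrt b)\big)\,\frac{\widehat K(\eta t)}{-it}.
\]

\begin{lemma} \label{lm:smooth} (\texttt{Smooth part})
We have $\|D_\eta-\Lambda^\circ-R\|=o(\Delta)$ and, for every $p\ge0$,
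\begin{equation} \label{eq:Lam}
 |\Lambda^\circ(x)|+|(\Lambda^\circ)'(x)|\le C\Delta(1+|x|)^{-p}.
\end{equation}
If $M_p<\infty$, then uniformly in $x$
\begin{equation} \label{eq:jump}
 |(F-F^\circ)(x)-(\Lambda-\Lambda^\circ)(x)|\le o(1)\,M_p(1+|x|)^{-p}.
\end{equation}
\end{lemma}
\textit{Proof:} Let $\gamma(t)=e^{-t^2/(2n)}$ and $z=n(f-\gamma)$. By (\ref{eq:center}), each moment of $S^\circ$ differs from that of $Z$ by $O(\Delta)$, and hence so does each cumulant. Therefore the cumulants, and then the moments, of $Y^\circ$ and $Z/\sqrt n$ differ by $O(\Delta/n)$. This means that $z^{(l)}(0)=O(\Delta)$ for every $l$. For $l\ge k$,
\[
 \|z^{(l)}\|\le n\Eb|Y^\circ|^l+Cn^{1-l/2}\le C(b^{k-2}+\lambda)\le C\Delta .
\]
By Taylor's formula, $|z^{(l)}(t)|\le C\Delta(1+|t|)^k$ for every $l\ge0$. Since $z(0)=0$, the same bounds hold for $z(t)/t$. Now
\[
 \widehat{\Lambda^\circ}=\frac{z}{-it}\,e^{-t^2/2},\qquad
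 \widehat D=\frac{z}{-it}\cdot\frac1n\sum_{s=0}^{n-1}f^s\gamma^{n-1-s}.
\]
The first formula proves (\ref{eq:Lam}). The average in the second formula tends to $e^{-t^2/2}$ for each $t$, because $f=\gamma+o(1/n)$. By (\ref{eq:f}), its modulus is at most $Ce^{-ct^2}$ for $|t|\le1/b$. Dominated convergence gives
\[
 \int\big|\zeta(t\sqrt b)\widehat{D_\eta}(t)-\widehat{\Lambda^\circ}(t)\big|\,dt=o(\Delta).
\]
The function $(1-\zeta(t\sqrt b))\widehat{D_\eta}-\widehat R$ has $L^1$ norm $O(e^{-c/b})=O(\eta)$. This proves the first assertion.

For (\ref{eq:jump}), compare $\ind\{S\le x\}-\ind\{S^\circ\le x\}$ with
\[
 \sum_j\big(\ind\{S^\circ+X_j-X_j^\circ\le x\}-\ind\{S^\circ\le x\}\big).
\]
They agree unless $L\ge2$ and $|S^\circ|+V\ge|x|$, and they never differ by more than $L+1$. By (\ref{eq:tail2}),
\[
 (F-F^\circ)(x)=n\,\Eb\big[F^*(x-Y)-F^*(x-Y^\circ)\big]+O\big(\tau(1)M_p(1+|x|)^{-p}\big),
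\]
where $F^*$ is the distribution function of $S^\circ-Y^\circ$. This variable converges in law to $Z$ and has bounded moments of every order. So $|F^*(y)-\Phi(y)|\le o(1)(1+|y|)^{-p}$. Replacing $F^*$ by $\Phi$ produces $\Lambda-\Lambda^\circ$, with an error of at most
\[
 o(1)\,n\,\Eb\big[(1+|x-Y|)^{-p}+(1+|x-Y^\circ|)^{-p};\ |X_1|>1\big].
\]
Splitting according to whether $|X_1|>|x|/2$, we bound this by $o(1)M_p(1+|x|)^{-p}$. $\blacksquare$

\medskip
In particular $\|R\|\le C\Delta$. The function $(1-\zeta(2t))/t$ and its derivative are square integrable, so it is the Fourier transform of an integrable function. Also $\zeta(2t\sqrt b)=0$ on the support of $\widehat R$. By scaling, the antiderivative $R_1$ of $R$ with $\widehat{R_1}=\widehat R/(-it)$ satisfies
\begin{equation} \label{eq:anti}
 \|R_1\|\le C\sqrt b\,\|R\|=o(\Delta).
\end{equation}
For the oscillating part, one application of $\Ac$ is enough.

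\begin{lemma} \label{lm:osc} (\texttt{Oscillating part})
We have $\|\Ac R\|=o(\Delta)$.
\end{lemma}
\textit{Proof:} Write $O_*(s)$ for the Fourier transform of a complex measure of total variation $O(s)$. Let $0\le U\le1$ be a random variable, and let $y(t)=n\,\Eb\, U(1-\cos t\widetilde W_1)$. Then $0\le y\le2\psi$, and $e^{-y\sqrt b}$ is a characteristic function. For $x\ge0$,
\[
 0\le x-\sum_{s=1}^k\frac{(1-e^{-x})^s}{s}=\int_0^x(1-e^{-u})^k\,du\le x^{k+1}.
\]
Taking $x=y\sqrt b$, we obtain
\begin{equation} \label{eq:star}
 y=O_*(b^{-1/2})+O(\eta\psi^{k+1}).
\end{equation}
By linearity, (\ref{eq:star}) holds for each of the functions $\psi$, $r/b$ and $n\chi_1/b$.

We have $Y^\circ=X_1^\circ-m_1+m/n$. The laws of $X_1^\circ-m_1$ and $W_1-m_1$ are carried by $[-2,2]$, and their difference has total variation at most $2\alpha_1\le2b/n$. Put $\nu=1-|f|^2$. With (\ref{eq:uu}), these facts give
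\[
 nf'\bar f=-\psi'-in\chi_1+O_*(b),\qquad n\nu=2\psi+O_*(b).
\]
Moreover $\nu=O_*(1)$, and $f'\bar f=O_*(b)$ since $\Eb|Y^\circ|\le Cb$. The identity $1=f\bar f\sum_{s=0}^{k-1}\nu^s+\nu^k$ yields
\[
 (\partial+\psi'-ir)f^n=\Big[(nf'\bar f+\psi')-ir+f'\bar f\cdot n\nu\sum_{s=0}^{k-2}\nu^s\Big]f^n+nf'\nu^kf^{n-1}.
\]
By (\ref{eq:star}), the bracket equals $O_*(\sqrt b)+O(\eta\psi^{k+1})$. By (\ref{eq:f}) and $\psi/n\le1/2$, the last term is $O(n^{1-k}(1+\psi)^ke^{-\psi})$. Hence
\[
 \varrho\,(\partial+\psi'-ir)f^n=O_*(\sqrt b)\,\widehat R+O(\eta e^{-\psi/2}\omega).
\]
By (\ref{eq:integral}), the inverse Fourier transform of this function is bounded by $C(\sqrt b\|R\|+\eta)=o(\Delta)$.

In view of (\ref{eq:symbol}), it remains to treat $\varrho'f^n$, which has three terms. Differentiating $1/t$ gives $-\widehat R/t$, which is covered by (\ref{eq:anti}). Differentiating $\widehat K(\eta t)$ gives a function of $L^1$ norm $O(\eta)$, by (\ref{eq:integral}). Differentiating $\zeta(t\sqrt b)$ gives a function supported in $1\le|t|\sqrt b\le2$, where $|f^n|\le Ce^{-c/b}$. Its $L^1$ norm is also $O(\eta)$. $\blacksquare$

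\medskip
\textit{Proof of Theorem~\ref{th:shape}:} Put $Q=R/\varphi$. Let $I$ be any interval, let $x_0$ be its midpoint, and fix $x_1\ge|x_0|$. For $-x_1\le x\le x_0$ take $h=x_0-x$. By (\ref{eq:FK}) and Lemma~\ref{lm:osc},
\[
 R(x)=P_hR(x)+o(\Delta).
\]
By (\ref{eq:T}) and Kolmogorov's inequality, $\sup_{s\le2x_1}|T_s-s|\to0$ in probability. The exponential weight in $P_h$ has a bounded second moment, and $e^{xh+h^2/2}\varphi(x+h)=\varphi(x)$. Since $\|R\|\le C\Delta$, it follows that
\[
 Q(x)=\Eb\big[Q(x+T_h)\ \big|\ x+T_h\in I\big]+o(\Delta),
\]
uniformly in $x$. Treating $x_0\le x\le x_1$ by a change of signs, we obtain
\[
 \sup_{|x|\le x_1}\pm Q(x)\le\sup_I\pm Q+o(\Delta).
\]
So the suprema of $\pm Q$ over any two fixed intervals differ by $o(\Delta)$. For a smooth nonzero $w\ge0$ supported in $[0,1]$, (\ref{eq:anti}) gives $\int wR=-\int w'R_1=o(\Delta)$. Hence these suprema are at least $-o(\Delta)$. Setting $A^\pm=\max(0,\sup_{[0,1]}\pm Q)$, we have $A^\pm=O(\Delta)$ and $\sup_I\pm Q=A^\pm+o(\Delta)$ for every $I$.

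By Lemma~\ref{lm:smooth}, $R$ may be replaced here by $D_\eta-\Lambda^\circ$. We may then replace $D_\eta$ by $D$. For the upper bound, use (\ref{eq:unsmooth}) and a slightly larger interval. For the lower bound, use a slightly smaller interval and the fact that $D_\eta(x)$ is an average of $D$ over $[x-\eta,x+\eta]$. By (\ref{eq:Lam}), shifts by $\eta$ change $\Lambda^\circ$ by $o(\Delta)$. Thus, for every $I$,
\begin{equation} \label{eq:attain0}
 \sup_I\ \pm(D-\Lambda^\circ)/\varphi=A^\pm+o(\Delta).
\end{equation}
Now (\ref{eq:jump}) with $p=0$, where $M_0=\tau(1)\le C\Delta$, gives (\ref{eq:attain}).

By (\ref{eq:center}) and (\ref{eq:Lam}), $|D-\Lambda^\circ|\le C\Delta(1+|x|)^{-p-1}$. Use this for large $|x|$, and (\ref{eq:attain0}) for the remaining $x$. We get, uniformly on the line,
\[
 \pm(D-\Lambda^\circ)\le A^\pm\varphi+o(\Delta)(1+|x|)^{-p}.
\]
Adding (\ref{eq:jump}) proves (\ref{eq:envelope}), because $\Delta+M_p\asymp\Delta^{(p)}$.

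It remains to prove (\ref{eq:exact}). By (\ref{eq:envelope}), up to an error $o(\Delta^{(p)})(1+|x|)^{-p}$,
\[
 H_n-2(A^++A^-)\varphi\le|F-\Phi|\le H_n .
\]
So the two weighted suprema over $|x|\ge x_1$ differ by an arbitrarily small multiple of $\Delta^{(p)}$, once $x_1$ and $n$ are large. Cut the set $t\le|x|\le x_1$ into finitely many short intervals. By (\ref{eq:attain}), on each of them $F-\Phi$ comes within $o(\Delta)$ of $\Lambda+A^+\varphi$ at some point, and of $\Lambda-A^-\varphi$ at some point. Both functions have Lipschitz constant $O(\Delta)$, since $\|\Lambda'\|\le\|(\Lambda^\circ)'\|+\tau(1)$. Letting the mesh tend to zero, we see that the two sides of (\ref{eq:exact}) differ by $o(\Delta^{(p)})$. Finally, the left side is at least $c\Delta_{[t,t+1]}\ge c\Delta$ by Theorem~\ref{th:order}, and hence at least $c\Delta^{(p)}$. $\blacksquare$

\section{Concluding Remarks} \label{sec:conclud}
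Consider the usual one-sided confidence bound for a mean, based on a sample from a fixed non-normal law with known variance. Its coverage is $F_n(x)$ and its nominal level is $\Phi(x)$. At the isolated $1\%$ points the coverage error can be of smaller order than $\Delta_n$ \cite{Hal83}. Theorem~\ref{th:order} shows that this gain never extends to a range of levels. The largest error between $98.9\%$ and $99.1\%$, say, has the same order as the largest error over all levels.

Theorem~\ref{th:moment} turns uniform bounds into nonuniform ones, however they were obtained. For example, assume (\ref{eq:std}) and $\Eb\xi^4<\infty$, and let $X_j=c_j\xi_j$ with $(c_1,\ldots,c_n)$ on the unit sphere. Klartag and Sodin \cite{KlaSod12} showed that the average of $\Delta$ over the sphere is at most $C\,\Eb\xi^4/n$. The average of $\sum_jc_j^4$ is $3/(n+2)$, so by (\ref{eq:moment}) a bound of the same form holds with the weight $(1+|x|)^4$.

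We have not computed the constants. Nor do we give a closed formula for $A_n^\pm$, whose evaluation for a particular discrete law is a Diophantine problem.

\end{document}
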